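# A Short Proof of Optimality for Possibilistic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative possibilistic MDPs ($\pi$-MDPs) model sequential decision problems in which uncertainty and preferences are only ranked. Drougard, Farges, Teichteil-Königsbuch and Dubois showed that, given a "stay" action, their value iteration algorithm returns a stationary policy which is optimal for the infinite horizon optimistic criterion. However, their proof needs five lemmas and an iterated splicing of trajectories. In this paper, the full theorem is proved directly, with no lemma. Among the states that the returned policy can plausibly reach, we look at the first one to obtain the largest value: it must have had this value from the start, so it is a goal at which the policy stays. The same idea is finally applied to the pessimistic criterion.

## 1 INTRODUCTION

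Qualitative possibilistic Markov Decision Processes ($\pi$-MDPs) [10, 9] describe an agent which can rank the outcomes of its actions by plausibility, but cannot assign probabilities to them. Sums and products are replaced by maxima and minima, and optimal values are still computed by dynamic programming.

Optimal values do not immediately give an optimal policy. Consider a robot which is allowed to wait. Since time is not discounted, waiting for one step never lowers what it can achieve afterwards. Waiting is thus a maximizing action in every state, yet a robot which always waits never reaches its goal. The algorithm of Drougard et al. [5] avoids this trap by changing the action of a state only when the value of that state strictly increases. Their main theorem [5, Theorem 3] states that the resulting stationary policy is optimal.

The difficulty is that the actions of this policy are recorded at different iterations, so that the plan which justified one action may since have been overwritten. The proof of [5] follows such a plan until it departs from the returned policy, switches to a new plan, and shows that this process ends.

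Our contribution is a proof in which no plan is followed or repaired. We start from the set of states that the *returned* policy reaches with a sufficient degree of possibility, and we inspect a single state of this set. The proof uses only the definitions of Section 2. It also shows that one horizon suits all initial states, and that at most $\#\mathcal S$ iterations are performed, where $\mathcal S$ is the state space. Finally, we treat the pessimistic criterion, which is left open in the conclusion of [5].

## 2 BACKGROUND

### 2.1 Qualitative possibilistic MDPs

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Let $\mathcal L$ be a finite totally ordered scale, with bottom $0_{\mathcal L}$ and top $1_{\mathcal L}$. A $\pi$-MDP is given by transition possibilities $\pi(s'\mid s,a)\in\mathcal L$, with $\max_{s'}\pi(s'\mid s,a)=1_{\mathcal L}$, and by a preference function $\mu:\mathcal S\to\mathcal L$.

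A *policy* of size $p\geqslant1$ is a sequence $(\delta)=(\delta_0,\dots,\delta_{p-1})$ of decision rules $\delta_t:\mathcal S\to\mathcal A$. From an initial state $s_0$, it gives the trajectory $\tau=(s_1,\dots,s_p)\in\mathcal S^p$ the possibility

$$\Pi(\tau\mid s_0,(\delta))=\min_{0\leqslant t<p}\pi(s_{t+1}\mid s_t,\delta_t(s_t)).$$

The *optimistic criterion* [6] of this policy is

$$u(s_0,(\delta))=\max_{\tau\in\mathcal S^p}\min\{\Pi(\tau\mid s_0,(\delta)),\ \mu(s_p)\}.\tag{1}$$

### 2.2 The infinite horizon case

As in [5], the infinite horizon problem is to maximize (1) over the set $\Delta$ of policies of all finite sizes. For a decision rule $\delta$, we write $(\delta)^p$ for the *stationary* policy which applies $\delta$ at each of $p$ stages.

A *stay action* is an action $\overline a$ such that, for all $s$, $\pi(s'\mid s,\overline a)$ equals $1_{\mathcal L}$ if $s'=s$ and $0_{\mathcal L}$ otherwise. The algorithm of [5] reads as follows.

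---

**Algorithm 1:** Value iteration for $\pi$-MDPs [5]

1. For all $s$, set $u^*(s)\leftarrow0_{\mathcal L}$, $u^c(s)\leftarrow\mu(s)$ and $\delta^*(s)\leftarrow\overline a$.
2. While $u^*\neq u^c$, set $u^*\leftarrow u^c$ and then, for each $s$:
   - compute $Q(s,a)=\max_{s'}\min\{\pi(s'\mid s,a),u^*(s')\}$ for all $a$;
   - set $u^c(s)\leftarrow\max_aQ(s,a)$;
   - if $u^c(s)>u^*(s)$, set $\delta^*(s)$ to any action maximizing $Q(s,\cdot)$.
3. Return $u^*$ and $\delta^*$.

---

Outside the algorithm, $u^*$ and $\delta^*$ denote its outputs. After iteration $k$, the variable $u^c$ holds the function $u_k$ defined by $u_0=\mu$ and

$$u_k(s)=\max_{a\in\mathcal A}\max_{s'\in\mathcal S}\min\{\pi(s'\mid s,a),\ u_{k-1}(s')\}.\tag{2}$$

Iteration $k$ assigns an action to $s$ if and only if $u_k(s)>u_{k-1}(s)$.

## 3 Solving $\pi$-MDPs

### 3.1 The optimistic case

Previous work supplies the routine parts of the argument. Termination by monotonicity appears in [9], and the upper bound is the easy half of the dynamic programming principle [10]. The issue is the optimality of $\delta^*$. To the best of our knowledge, no shorter proof of it than that of [5] has been published, although we have not consulted the thesis [4]. The later algorithms of [1] address different, lexicographic, criteria.

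Related arguments are known in neighboring settings. Maximizing (1) is a maximum capacity path problem [8], and Algorithm 1 is a Bellman–Ford algorithm for it. For shortest paths, the classical analysis shows that the recorded edges remain acyclic through all updates [3, Section 24.5]. Closest to our proof is that of Chatterjee, de Alfaro and Henzinger for concurrent reachability games [2, Section 4.2]. They play in each state an action from the iteration at which it obtained its value, and they derive a ranking of the states from value iteration. The idea of comparing values first and iterations second is thus not ours. Reasoning on the states where a function is largest is also a standard device, called maximality inheritance in [7].

Adapting the ranking method to $\pi$-MDPs would mean attaching a rank and a successor to every state, checking that each step improves either the value or the iteration, and following these successors to a goal. Our simplification is to make one extremal choice inside a set which is closed under the plausible transitions of $\delta^*$. No ranking, acyclicity invariant or induction along the policy is then needed.

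The next statement contains Theorems 3 and 4 of [5].

**Theorem 1.** *Suppose that a stay action $\overline a$ exists. Then, however ties are broken, Algorithm 1 terminates and, for all $s_0\in\mathcal S$ and all $p\geqslant\#\mathcal S$,*

$$u(s_0,(\delta^*)^p)=u^*(s_0)=\max_{(\delta)\in\Delta}u(s_0,(\delta)).$$

*Proof.* **Termination.** Taking $a=\overline a$ and $s'=s$ in (2) gives $u_k\geqslant u_{k-1}$. As $\mathcal S$ and $\mathcal L$ are finite, two successive iterates eventually coincide, and the sequence is constant from then on. The algorithm thus stops, and $u^*$ is the limit of the $u_k$. (If $\mu\equiv0_{\mathcal L}$, the loop is skipped and every $u_k$ is $0_{\mathcal L}$.)

**No policy exceeds $u^*$.** By (2), $u_k(s)\geqslant\min\{\pi(s'\mid s,a),u_{k-1}(s')\}$ for all $s,a,s'$. For any policy $(\delta)$ and trajectory $\tau$ of the same size $q$, applying this inequality at each step of $\tau$ gives

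$$u^*(s_0)\geqslant u_q(s_0)\geqslant\min\{\Pi(\tau\mid s_0,(\delta)),\ \mu(s_q)\}.\tag{3}$$

**The rule $\delta^*$ attains $u^*$.** Let $R$ be the set of states reachable from $s_0$ by zero or more steps $s\to s'$ such that $\pi(s'\mid s,\delta^*(s))\geqslant u^*(s_0)$. Let $m=\max_{s\in R}u^*(s)$, so that $m\geqslant u^*(s_0)$. Take the smallest $k$ such that $u_k(r)\geqslant m$ for some $r\in R$, and fix such an $r$. The value of $r$ never exceeds $m$, so its action is not modified after iteration $k$.

If $k\geqslant1$, then $u_{k-1}(r)<m$, so $\delta^*(r)$ was chosen at iteration $k$. Some state $r'$ therefore satisfies

$$\min\{\pi(r'\mid r,\delta^*(r)),\ u_{k-1}(r')\}=u_k(r)\geqslant m.$$

The first term of this minimum shows that $r'\in R$. The second then contradicts the choice of $k$.

Hence $k=0$, which means that $\mu(r)\geqslant m\geqslant u^*(s_0)$ and $\delta^*(r)=\overline a$. As $r\in R$, it is reached from $s_0$ in fewer than $\#\mathcal S$ of the steps defining $R$. Staying in $r$ until stage $p$ yields $u(s_0,(\delta^*)^p)\geqslant u^*(s_0)$. □

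Note that the path to $r$ has at most $\#\mathcal S-1$ steps, so (3) gives $u_{\#\mathcal S-1}=u^*$. The loop is thus executed at most $\#\mathcal S$ times. This is the usual Bellman–Ford bound, whereas the bound stated in [5] is $\#\mathcal S\times\#\mathcal L$.

The following example shows why the proof looks at the largest value in $R$, and not at the value of $s_0$. Take four states $(x,y,z,g)$ with preferences $(0,\frac12,0,1)$, and one action $b$ besides $\overline a$. Under $b$, the transitions $x\to x$, $y\to z$, $z\to g$ and $g\to g$ have possibility $1$, the transition $x\to y$ has possibility $\frac12$, and all others are impossible. Then

$$u_1=(\tfrac12,\tfrac12,1,1),\qquad u_2=u^*=(\tfrac12,1,1,1).$$

Iteration 1 sends $x$ towards $y$, where the agent is then meant to stay, but iteration 2 sends $y$ elsewhere. From $s_0=x$, the first state to hold a value of at least $\frac12$ may be taken to be $y$, whose action is later overwritten. This cannot happen to the first state to hold the largest value $m=1$, which is $g$.

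### 3.2 The mixed-observable case

In [5, Section 4.2], a possibilistic mixed-observable MDP is solved by running Algorithm 1 on a finite $\pi$-MDP whose states are pairs made of a visible state and a belief over the hidden states. This $\pi$-MDP has a stay action as soon as $\overline a$ leaves the system unchanged and always yields the same uninformative observation. Theorem 1 therefore applies to it without modification.

### 3.3 The pessimistic case

Let $n$ be the order reversing bijection of $\mathcal L$. The *pessimistic criterion* [6, 9] of a policy of size $p$ is

$$v(s_0,(\delta))=\min_{\tau\in\mathcal S^p}\max\{n(\Pi(\tau\mid s_0,(\delta))),\ \mu(s_p)\}.$$

The pessimistic version of Algorithm 1 is obtained by setting

$$Q(s,a)=\min_{s'}\max\{n(\pi(s'\mid s,a)),\ u^*(s')\}$$

and changing nothing else. We denote its iterates by $v_k$ and its outputs by $v^*$ and $\delta^*$. The next result is not needed for Theorem 1.

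**Theorem 2.** *Suppose that a stay action exists. Then, however ties are broken, the pessimistic algorithm terminates and, for all $s_0\in\mathcal S$ and all $p\geqslant\#\mathcal S$,*

$$v(s_0,(\delta^*)^p)=v^*(s_0)=\max_{(\delta)\in\Delta}v(s_0,(\delta)).$$

*Proof.* See Appendix A. □

## 4 Conclusion and perspectives

We have proved the optimality theorem of [5] from one observation: on the set of states that the returned policy plausibly reaches, the largest value cannot have been created by an iteration, since it would have been copied from an earlier value in the same set. The same observation, applied to a cycle of a trajectory, handles the pessimistic criterion.

Both proofs use the fact that the scale is totally ordered. A natural next step is to find which part of the argument survives when possibility degrees are only partially ordered.

## A Proof of Theorem 2

**Termination.** For $a=\overline a$, the quantity $Q(s,a)$ is the current value of $s$. The $v_k$ thus increase to $v^*$ in finitely many iterations, and $v^*$ is a fixed point of the update. (If $\mu\equiv0_{\mathcal L}$, every $v_k$ is $0_{\mathcal L}$ because the transitions are normalized.)

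**No policy exceeds $v^*$.** Let $(\delta)$ have size $q$. Since $v^*$ is a fixed point, we can choose $s_1,\dots,s_q$ successively so that

$$\max\{n(\pi(s_{t+1}\mid s_t,\delta_t(s_t))),\ v^*(s_{t+1})\}\leqslant v^*(s_t).$$

This trajectory $\tau$ satisfies $n(\Pi(\tau\mid s_0,(\delta)))\leqslant v^*(s_0)$ and $\mu(s_q)\leqslant v^*(s_q)\leqslant v^*(s_0)$. Hence $v(s_0,(\delta))\leqslant v^*(s_0)$.

**The rule $\delta^*$ attains $v^*$.** Let $\lambda=v^*(s_0)$, and let $(s_1,\dots,s_p)$ be any trajectory such that

$$n(\pi(s_{t+1}\mid s_t,\delta^*(s_t)))<\lambda\quad\text{for all }t<p.\tag{4}$$

All other trajectories contribute at least $\lambda$ to the criterion, so it suffices to show that $\mu(s_p)\geqslant\lambda$.

Let $t<p$ be such that $v^*(s_t)\geqslant\lambda$, and let $k$ be the first index with $v_k(s_t)=v^*(s_t)$. There are two cases.

- If $k=0$, then $\delta^*(s_t)=\overline a$, and (4) forces $s_{t+1}=s_t$.
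- If $k\geqslant1$, then $\delta^*(s_t)$ was chosen at iteration $k$, so that $v^*(s_t)\leqslant\max\{n(\pi(s_{t+1}\mid s_t,\delta^*(s_t))),v_{k-1}(s_{t+1})\}$. By (4), $v_{k-1}(s_{t+1})\geqslant v^*(s_t)$.

In both cases $v^*(s_{t+1})\geqslant v^*(s_t)$. By induction, $v^*$ is non-decreasing along the whole trajectory.

As $p\geqslant\#\mathcal S$, we have $s_i=s_j$ for some $0\leqslant i<j\leqslant p$. The function $v^*$ thus takes a single value $m\geqslant\lambda$ on $R=\{s_i,\dots,s_{j-1}\}$. Choose $t$ with $i\leqslant t<j$ such that $s_t$ obtains the value $m$ at the earliest iteration. Since $s_{t+1}\in R$, the second case is impossible. Therefore $\mu(s_t)=m$, and the first case keeps the trajectory in $s_t$ until the end. Hence $\mu(s_p)=m\geqslant\lambda$. □
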